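\documentclass[aps,pra,10pt,a4paper,reprint,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,tikz}
\usetikzlibrary{shapes}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\!\langle#1|}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\sib}{\leftrightarrow}
\newcommand{\ch}{\operatorname{ch}}
\newcommand{\va}{\mathsf{a}}
\newcommand{\vt}{\mathsf{t}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}
\title{Deciding the classical-quantum gap for all causal structures of up to seven total nodes and for three infinite families}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A causal structure has a classical-quantum gap if quantum latent systems can generate correlations in it that classical ones cannot. Khanna, Pusey and Colbeck recently established a gap in the last undecided causal structure with six nodes. Here we show that a causal structure with at most seven nodes has a gap if and only if its classical correlations obey some constraint beyond conditional independence. The same holds for any number of nodes if no five observed nodes are pairwise adjacent, if each district has at most two latent parents, or if no observed node shares a latent parent with one of its children. In all these cases a polynomial-time graphical test decides whether there is a gap. We also show that an arbitrary causal structure has a gap whenever its observed conditional independences are not those of a graph without latent nodes. Latent nodes may have any number of children, and no step relies on computation.
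\end{abstract}
\maketitle

\section{Introduction}
A causal structure specifies which observed variables and latent systems may influence one another. The correlations it allows can depend on whether the latent systems are classical or quantum, and when they do we speak of a classical-quantum gap, or just a gap. Quantum correlations obey all the observed conditional independences implied by the graph~\cite{HLP}. A gap is therefore only possible if the classical correlations obey some further constraint. Whether such a constraint always leads to a gap is an open question, raised for instance in~\cite{Lauand}.

Gaps are known for the Bell~\cite{Bell}, triangle~\cite{Fritz}, instrumental~\cite{Chaves,VanHimbeeck} and unrelated confounders~\cite{Lauand} causal structures. Henson, Lal and Pusey (HLP)~\cite{HLP} reduced the question for at most six nodes to 21 cases, including these four. Gaps for sixteen more have been announced by Fox et al.~\cite{Fox}, and Khanna, Pusey and Colbeck~\cite{KPC} proved a gap for the last one, which they call $G_1$. More is known about classical constraints. These have been classified for four observed nodes~\cite{KAPW,AWS}, and Evans~\cite{Evans23} showed that inequality constraints are absent only when the classical model is that of a graph without latent nodes. These results do not say whether quantum theory violates the constraints.

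We prove that a constraint beyond conditional independence implies a gap in three infinite families, which between them contain every causal structure with at most seven nodes and every one with at most four observed nodes. The theorem of~\cite{KPC} is a special case, as is the six-node classification, which we obtain without using~\cite{Fox} or an enumeration of graphs. Figure~\ref{fig} shows one of the new cases. We then give a condition that forces a gap in an arbitrary causal structure.

\begin{figure}
\centering
\begin{tikzpicture}[>=stealth,
o/.style={draw,regular polygon,regular polygon sides=3,minimum height=2.6em,inner sep=0},
l/.style={draw,circle,minimum height=1.9em,inner sep=0}]
\node[o](v) at (0,0){$v$}; \node[o](y) at (2,0){$y$};
\node[o](p) at (5,1.5){$p$}; \node[o](q) at (5,-1.5){$q$};
\node[l](A) at (1.8,1.5){$\alpha$}; \node[l](B) at (1.8,-1.5){$\beta$};
\node[l](M) at (3.9,0){$\mu$};
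\foreach \s/\t in {v/y,y/p,y/q,p/q,A/v,A/p,B/v,B/q,M/y,M/p,M/q}\draw[->](\s)--(\t);
\end{tikzpicture}
\caption{A seven-node causal structure with a gap (Lemma~\ref{lem:path}). Observed nodes are triangles and latent nodes are circles. It implies no observed conditional independences, and deleting any observed node removes the gap.}
\label{fig}
\end{figure}

\section{Correlations and orders in a causal structure}
This section fixes notation and recalls the two tests of non-classicality that we use.

\begin{definition}[Causal structure]
A \emph{causal structure} $G$ is a directed acyclic graph (DAG) whose nodes are divided into observed and latent ones.
\end{definition}
Latent nodes are parentless until Section~\ref{sec:other}. In the definitions and proofs below, the unqualified words node, parent, child, ancestor and arrow refer to observed nodes only, and a \emph{root} is a node with no observed parent. Each node $u$ has an output $X_u$ taking an arbitrary finite number of values.

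\begin{definition}[Classical and quantum compatibility]
In a classical model there is a random variable for each latent node and a private one for each observed node. These variables, the \emph{sources}, are independent. The output $X_u$ is a function of the outputs of the parents of $u$ and of the sources $\lambda_u$ that $u$ sees. In a quantum model each latent node instead distributes a quantum state among its children, and $X_u$ is the outcome of a measurement that may depend on the outputs of the parents of $u$.
\end{definition}
Let $\cC(G)$ and $\cQ(G)$ be the resulting sets of distributions, and let $\cI(G)$ be the set obeying the conditional independences given by d-separation among observed nodes. Then $\cC(G)\subseteq\cQ(G)\subseteq\cI(G)$~\cite{HLP}, and $G$ has a gap if $\cC(G)\neq\cQ(G)$.

Sources can be taken to have finitely many values~\cite{RGW,Fraser}, each of positive probability. Every combination of source values, which we call a \emph{run}, then has positive probability. In particular, a quantity that is a function of each of two sets of sources is a function of their intersection.

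\begin{definition}[Relations between nodes]
A set of nodes is \emph{confounded} if its members see a common source. For distinct nodes we write
\begin{itemize}
\item $u\sib w$ (\emph{siblings}) if $\{u,w\}$ is confounded;
\item $u\rhd w$ if $u\to w$ or $u\sib w$;
\item $u\sim w$ (\emph{adjacent}, or \emph{neighbours}) if $u\rhd w$ or $w\rhd u$;
\item $s\Rightarrow u$ if $s\rhd u$ and there is a \emph{witness} $x\neq s$ with $x\rhd u$ and $x\not\sim s$.
\end{itemize}
A \emph{district} is a connected component under $\sib$.
\end{definition}
If $u\rhd w$ then $u$ can output a random value that $w$ also knows. We say that $u$ \emph{shares} this value with $w$.

\begin{definition}[Markov order]
A topological order of the nodes is a \emph{Markov order} if the following holds for each $w$. Once the nodes after $w$ are deleted, every other node in the district of $w$, and every parent of a node in that district, is adjacent to $w$.
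\end{definition}

\begin{definition}[Sampling order]
An order of the nodes, not necessarily topological, is a \emph{sampling order} if
\begin{itemize}
\item[(S1)] each node, together with those of its later neighbours that are not its children, is confounded;
\item[(S2)] $s$ comes before $u$ whenever $s\Rightarrow u$.
\end{itemize}
\end{definition}

Our first test is the CHSH inequality~\cite{CHSH}. It holds for $P(AB|ST)$ if there is a variable $\alpha$ such that
\begin{equation}\label{eq:local}
(S,A)\perp(T,B)\,|\,\alpha,\qquad S\perp\alpha,\qquad T\perp\alpha,
\end{equation}
where $\perp$ denotes independence. Two siblings with an entangled pair can violate it.

The second is Bonet's inequality~\cite{Bonet}, which we phrase as a game. A sender who knows $Z\in\{0,1,2\}$ announces $D$, and a receiver replies with $Y$. They win if $ZDY$ is one of
\[
001,\quad 100,\quad 110,\quad 200,\quad 211,
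\]
and lose otherwise, including when $D$ is not a bit. A fixed reply function $D\mapsto Y$ allows a win for at most two values of $Z$. Hence if $Y$ is a function of $D$ and of some $\lambda$ with $Z\perp\lambda$, then
\begin{equation}\label{eq:bonet}
\sum_zP(\text{win}|Z=z)\leq2.
\end{equation}
Quantum violations were found in~\cite{Chaves,VanHimbeeck}. We need the following particular one, and call it \emph{playing the game}. The players share a purification of the receiver's state $\rho=\frac34\proj{+}+\frac14\proj{-}$. Put
\[
\sigma_0=\tfrac34\proj{+},\quad\sigma_1=\tfrac38\proj{0},\quad\sigma_2=\tfrac38\proj{1}.
\]
Since $0\leq\sigma_z\leq\rho$, the sender can measure so that $D=1$ leaves the receiver with the unnormalised state $\sigma_Z$, and $D=0$ with $\rho-\sigma_Z$~\cite{HJW}. If $D=1$ the receiver measures in the computational basis. If $D=0$ he measures in the basis $\ket{\pm}$, with $Y=1$ for $\ket{-}$. The winning probabilities are $\frac14$, $\frac{15}{16}$ and $\frac{15}{16}$, with sum $\frac{17}{8}$. For $Z\neq0$ the players never lose when $D=1$.

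\section{Results}
The main theorem is the following.
\begin{theorem}\label{thm:main}
Let $G$ satisfy at least one of these conditions:
\begin{itemize}
\item[(i)] no five observed nodes are pairwise adjacent;
\item[(ii)] the nodes of each district have at most two latent parents in total;
\item[(iii)] no observed node is a sibling of one of its children.
\end{itemize}
Then the following are equivalent: $G$ has no classical-quantum gap; $\cC(G)=\cI(G)$; $G$ has both a Markov order and a sampling order. In particular they are equivalent whenever $G$ has at most seven nodes in total.
\end{theorem}
The last sentence follows because such a $G$ has at most four observed nodes or at most two latent ones.

The plan is to show that any obstruction to the two orders can be reduced to a small pattern in which one of the two tests can be run. The difficulty is to certify that the settings of the test are independent of the relevant sources. Fritz~\cite{Fritz} did this by having another node always report the setting, and~\cite{KPC} extends his argument. In structures such as Figure~\ref{fig} a report would reveal the setting to the node that must not know it. We therefore use occasional or partial reports, and show that a classical model cannot anticipate them. One of the patterns uses the following notion.

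\begin{definition}[Marking]
Let $a$ and $b$ be siblings with no arrow between them. A third node $m$ \emph{marks $a$ against $b$} if $m\rhd a$, $a\not\to m$ and one of the following holds:
\begin{itemize}
\item[(M1)] $m\not\rhd b$;
\item[(M2)] $b\to m$, $m\not\to a$ and $\{a,b,m\}$ is not confounded.
\end{itemize}
\end{definition}
We call a node \emph{classical} in a strategy if its output is a function of classical variables distributed by its latent parents.

We divide the proof into seven lemmas. The first recasts the sufficient condition of HLP~\cite{HLP} in terms of orders.
\begin{lemma}\label{lem:suff}
Every Markov order satisfies (S2). If $G$ has a Markov order and a sampling order, then $\cC(G)=\cI(G)$.
\end{lemma}
The second transfers gaps between structures, an approach also taken in~\cite{HLP,Fox}. Its last part is entanglement swapping~\cite{swap}.
\begin{lemma}\label{lem:ops}
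$G$ has a gap if one of the following operations turns it into a structure with a gap.
\begin{itemize}
\item Deleting a node.
\item Relaying $u$ through a child $t$: delete $t$ and add arrows from $u$ to the children of $t$.
\item Fusing at a root $r$: replace the latent parents of $r$ by one latent node that has all of their children.
\end{itemize}
\end{lemma}
The next three give the patterns.
\begin{lemma}\label{lem:small}
$G$ has a gap if (a) $w\Rightarrow u$ for some ancestor $u$ of $w$, or (b) some set of pairwise siblings with no arrows among them is not confounded.
\end{lemma}
\begin{lemma}\label{lem:path}
Suppose $v\to y\to p\to q$, where $p$ and $q$ are siblings but not children of $v$, and $\{v,p,q\}$ is not confounded. Then $G$ has a gap if
\begin{itemize}
\item[(a)] $y\not\sib v$, or
\item[(b)] $y\sib q$, $y\not\to q$, and neither $\{v,y,p\}$ nor $\{v,y,q\}$ is confounded.
\end{itemize}
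In case (a), if $p\sib q$, the strategy can be chosen with $v$ classical.
\end{lemma}
\begin{lemma}\label{lem:mark}
If $m$ marks $a$ against $b$ and $n$ marks $b$ against $a$, then $G$ has a gap. If also $b\sib m$ and $m\not\to n$, the strategy can be chosen with $a$ classical.
\end{lemma}
The last two, together with Lemma~\ref{lem:suff} and the inclusion $\cQ(G)\subseteq\cI(G)$, prove Theorem~\ref{thm:main}.
\begin{lemma}\label{lem:markov}
Every causal structure without a gap has a Markov order.
\end{lemma}
\begin{lemma}\label{lem:sampling}
A causal structure without a gap that satisfies (i), (ii) or (iii) has a sampling order.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:suff}]
Let $s\Rightarrow u$ with witness $x$. If $s$ were the last of the three in a Markov order, then $s\sib u$, and $x$ would have to be adjacent to $s$. By symmetry $x$ is not last either, which gives (S2).

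Let $H$ and $H'$ be the DAGs on the observed nodes obtained by directing each adjacent pair along the Markov order and the sampling order respectively. In both, an arrow from $s$ to $u$ implies $s\rhd u$. By (S2), the unshielded colliders of both are exactly the triples with $s\rhd u$, $x\rhd u$ and $s\not\sim x$. DAGs with the same adjacencies and unshielded colliders have the same model~\cite{VP90}, so $\cC(H)=\cC(H')$.

In the Markov order, each $w$ is d-separated in $G$ from its earlier non-neighbours by its earlier neighbours. Indeed, an unblocked path would contain no node later than $w$. Up to the first non-neighbour, its interior observed nodes would all be colliders, so that non-neighbour would be in the district of $w$ or be a parent of a node in it. Thus $\cI(G)\subseteq\cC(H)$.

It remains to show $\cC(H')\subseteq\cC(G)$. A model of $H'$ consists of independent random functions $F_u$, each mapping the outputs of the $H'$-parents of $u$ to $X_u$. Place $F_u$ in the source provided by (S1). We show by induction on $u$ that a node $w$ can compute $X_u$ for each of its $H'$-parents $u$. This is clear if $u\to w$ in $G$. Otherwise $w$ sees $F_u$. Every $H'$-parent of $u$ is adjacent to $w$, since otherwise $w\Rightarrow u$. It is therefore an earlier $H'$-parent of $w$, and $w$ can evaluate $F_u$.
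\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ops}]
Take a non-classical quantum distribution of the new structure. For deletion, let the deleted node output a constant. For relaying, let $t$ copy $X_u$. In either case the result is in $\cQ(G)$, and substituting the constant or $X_u$ into a classical model of it would give a classical model in the new structure.

For fusing, $r$ prepares the state of the fused node and teleports the shares to its siblings. It appends to its output a bit saying whether no corrections were needed, and conditioned on this event we recover the given distribution. In a classical model the event depends only on $\lambda_r$. Conditioning on it keeps $\lambda_r$, viewed as one source, independent of the other sources, and so gives a classical model in the fused structure.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:small}]
(a) Let $x$ be a witness. Exchanging $x$ and $w$ if necessary, there is a directed path from $u$ to $w$ that avoids $x$. Keep only this path and $x$, and relay $u$ through the interior nodes in turn. Three nodes remain, with $x\rhd u$, $u\to w$, $u\sib w$ and $x\not\sim w$. If $u\not\to x$, let $x$ share $Z$ with $u$ and let $u$ and $w$ play the game. Classically $Z\perp\lambda_w$, so~\eqref{eq:bonet} gives a gap.

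If $u\to x$ then $x\sib u$, and we have the unrelated confounders structure. We use the strategy of~\cite{Lauand}, where the classical bound is found numerically, and give an analytic argument in the spirit of~\cite{Renou}. Both latent nodes distribute $(\ket{00}+\ket{11})/\sqrt2$. Node $u$ outputs $D=1$ if it finds its qubits in the state $\cos\theta\ket{01}+\sin\theta\ket{10}$, and $D=0$ otherwise. Nodes $x$ and $w$ output $A$ and $B$, measuring in the computational basis if $D=0$ and measuring the Pauli $X$ observable if $D=1$. Then $P(D=1)=\frac14$ and
\[
P(D=0,AB=00)=P(D=0,AB=11)=\tfrac14,
\]
while $P(D=0,AB=01)=\frac14\sin^2\theta$. Given $D=1$, the outputs are $\pm1$ with mean zero and correlation $\sin2\theta$.

In a classical model let $A_d(\lambda_x)$ and $B_d(\lambda_w)$ be the responses to $D=d$. We need $P(A_0=j)P(B_0=j)\geq\frac14$ for $j=0,1$, so $A_0$ and $B_0$ are uniform. The event $E=\{A_0=0,B_0=1\}$ therefore has probability $\frac14$, and $P(E,D=0)=\frac14\sin^2\theta$. Hence conditioning on $E$ and conditioning on $D=1$ give distributions at total variation distance $\sin^2\theta$. Since $A_1$ and $B_1$ are independent given $E$, this implies $\sin2\theta\leq2\sin^2\theta+4\sin^4\theta$, which fails for small $\theta>0$.

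(b) This is Fritz's construction~\cite{Fritz}. Keep only a minimal such set. It has at least three nodes, two of which we call $p$ and $q$. A source seen by all but $q$ supplies a bit $S$, and one seen by all but $p$ supplies a bit $T$. Nodes $p$ and $q$ run the CHSH test and output $(S,A)$ and $(T,B)$. All the others output $(S,T)$. Classically $(S,T)$ is then a function of the sources common to those others, and none of these belongs to the set $\alpha$ of sources common to $p$ and $q$. Thus~\eqref{eq:local} would hold.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:path}]
Delete all other nodes. Divide the sources of $v$ into those seen by $p$, those seen by $y$, and the rest, and call these $\alpha$, $\gamma$ and $\beta$. By hypothesis $\alpha$ and $\gamma$ are disjoint and $q$ sees neither. Writing $\mu$ for the sources not seen by $v$, any classical model has the form
\begin{align*}
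X_v&=f(\alpha,\beta,\gamma),&X_y&=g(X_v,\gamma,\mu),\\
X_p&=h(X_y,\alpha,\mu),&X_q&=k(X_y,X_p,\beta,\mu).
\end{align*}
In every strategy below, $Z$ is uniform and comes from a common source of $v$ and $p$.

\emph{Case (a).} Here $\gamma$ is empty, and we view $f$ as a table with rows $\alpha$ and columns $\beta$. Say that two values $e,e'$ of $X_v$ \emph{meet at} $c$ if
\[
P(X_y=c\,|\,e)+P(X_y=c\,|\,e')>1.
\]
Since $\mu\perp X_v$, some $\mu$ then has $g(e,\mu)=g(e',\mu)=c$. Suppose that the distribution allows only one value of $X_p$ with $(e,c)$, and only one with $(e',c)$. Using this $\mu$ gives two rules.
\begin{itemize}
\item[(R)] If these values of $X_p$ differ, no row contains both $e$ and $e'$.
\item[(C)] If they agree, and no value of $X_q$ is possible with both $e$ and $e'$, no column contains both.
\end{itemize}

Suppose first that $y\not\sib q$. Node $y$ outputs a private random $T\in\{0,1,*\}$ with probabilities $\frac16,\frac16,\frac23$. Node $p$ outputs $T$, and appends $Z$ if $T=*$. Nodes $v$ and $q$ run the CHSH test with settings $Z\in\{0,1\}$ and $T$, outputting $(Z,A)$ and $B$ (with $B=0$ if $T=*$). In a classical model any two values of $X_v$ meet at $*$. By (R), $Z$ is a function of $\alpha$, so $Z\perp\lambda_q$. Also $\lambda_y\perp(\lambda_v,\lambda_q)$ and $T\perp X_v$, which give $T\perp(\lambda_v,\lambda_q)$. Given $T\neq*$, the output $B$ is a function of $T$ and $\lambda_q$. Thus~\eqref{eq:local} holds with $\lambda_q$ as the hidden variable, a contradiction.

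If in addition $p\sib q$, we can instead take $X_v=Z\in\{0,1,2\}$ and let $p$ and $q$ play the game when $T\neq*$. The same argument gives $Z\perp\lambda_q$ given $T=0$, contradicting~\eqref{eq:bonet}. In this version $v$ is classical.

Now suppose that $y\sib q$. Let $\eta=1/100$ and let $\delta>0$ be small. A common source of $v$ and $q$ supplies $M\in\{0,1,2\}$ with probabilities $1-\eta-\eta^2$, $\eta$ and $\eta^2$. Node $v$ is classical and has six possible outputs:
\[
X_v=\begin{cases}\vt_Z&\text{if $M=2$, or if $M=1$ and $Z\neq0$,}\\ \va_Z&\text{otherwise.}\end{cases}
\]
Node $y$ outputs one of $0,1,c_1,c_2$ as in Table~\ref{tab}. When $X_v=\vt_z$, it outputs $c_1$ or $c_2$ with probability $4\delta$ each, and otherwise acts as the sender in the game and outputs $D$. Node $p$ outputs $(X_y,\phi)$, where $\phi$ is the bit in the last line of the table. Node $q$ acts as the receiver and outputs $(M,Y)$, except that it sets $Y=0$ if $X_y\in\{c_1,c_2\}$, or if $X_y=0$ and $M\neq2$. Up to terms of order $\delta$, the values $\vt_1$ and $\vt_2$ lose only when $M=2$. As $\delta\to0$ we therefore have
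\begin{equation}\label{eq:honest}
P(\vt_0,\text{win})\to\frac{\eta^2}{12},\quad P(\vt_1\text{ or }\vt_2,\text{lose})\to\frac{\eta^2}{24}.
\end{equation}

\begin{table}
\begin{tabular}{c|cccc}
 &$X_y=0$&$X_y=1$&$X_y=c_1$&$X_y=c_2$\\\hline
$\va_0$&$0$&$1$&$0$&$0$\\
$\va_1$&$0$&$\delta$&$1-\delta$&$0$\\
$\va_2$&$0$&$\delta$&$2\delta$&$1-3\delta$\\
$\vt_0$&$\kappa/4$&$3\kappa/4$&$4\delta$&$4\delta$\\
$\vt_1,\vt_2$&$5\kappa/8$&$3\kappa/8$&$4\delta$&$4\delta$\\\hline
$\phi$&$0$&$[Z=0]$&$[Z=2]$&$[Z=1]$
\end{tabular}
\caption{The probabilities $P(X_y|X_v)$, with $\kappa=1-8\delta$, and the bit $\phi$ reported by $p$. Square brackets denote truth values.}
\label{tab}
\end{table}

Consider a classical model, and let $i\in\{1,2\}$. The pairs $(\va_0,\va_i)$ and $(\vt_0,\vt_i)$ meet at $1$, the pair $(\va_1,\va_2)$ meets at $c_1$, and $\va_i$ meets every $\vt_z$ at $c_i$. Rule (R) shows that a row containing $\va_i$ can otherwise contain only $\vt_i$ and $\vt_0$, and that no row contains both $\vt_i$ and $\vt_0$. Since $q$ reports $M$, rule (C) shows that a column containing $\vt_i$ or $\vt_0$ does not contain $\va_i$.

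A row with $\va_i$ but without $\vt_i$ must therefore have $\vt_0$ in every column containing $\vt_i$. These columns have total probability at least $P(\vt_i)\geq\eta/3$, while $P(\vt_0)=\eta^2/3$. Such rows thus have total probability at most $\eta$. The rows with both $\va_i$ and $\vt_i$ then have probability at least $P(\va_i)-\eta>0.3$, and they contain nothing else. Consequently, in any column containing $\vt_0$, each of $\vt_1$ and $\vt_2$ has probability at least $0.3$, and $\vt_0$ has probability at most $0.4$.

Fix $\beta$ and $\mu$. Then $X_v$ determines $X_y$, hence $X_p$, hence $X_q$. If $\vt_0$ occurs and wins, $q$ replies $1$ to $X_y=0$. The values $\vt_1$ and $\vt_2$ can then win only with $X_y=1$, where they receive the same reply, so one of them loses. Averaging over $\beta$ and $\mu$ gives
\[
P(\vt_0,\text{win})\leq\tfrac43P(\vt_1\text{ or }\vt_2,\text{lose}),
\]
which contradicts~\eqref{eq:honest} for small $\delta$.

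\emph{Case (b).} Now $k$ has no argument $X_y$. Let $X_v=Z\in\{0,1,2,\bar0,\bar1\}$. A common source of $y$ and $q$ declares the run \emph{on} with probability $\epsilon=1/20$, and \emph{off} otherwise. In an off run $X_y=X_q=*$ and $X_p=Z$. In an on run $X_y=D$, $X_p=\bar D$ and $X_q=Y$, where $y$ and $q$ play the game, except that $D=1-j$ when $Z=\bar j$. Off runs count as losses, so
\begin{equation}\label{eq:rare}
\sum_{z=0}^2P(\text{win}|Z=z)=\tfrac{17}{8}\epsilon.
\end{equation}

We first show that in a classical model $Z$ is a function of $\alpha$. Choose $\mu_0$ with $P(\text{off}|\mu_0)\geq1-\epsilon$ and put $Z_0=h(*,\alpha,\mu_0)$. Then $P(Z=Z_0)\geq1-\epsilon$, so $Z_0$ takes each of the five values with probability at least $\frac15-\epsilon>2\epsilon$. Next choose $(\beta_1,\mu_1)$ given which the run is off and $Z=Z_0$ with probability at least $1-2\epsilon$. Since $Z_0\perp(\beta,\mu)$, all five values of $X_p$ occur in off runs with $(\beta_1,\mu_1)$. Hence $k(\cdot,\beta_1,\mu_1)$ is identically $*$.

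Every run with $(\beta_1,\mu_1)$ is therefore off and has $Z=h(*,\alpha,\mu_1)$, whatever the value of $\gamma$. As $\alpha$ varies this takes all five values, so $g(z,\gamma,\mu_1)=*$ for all $z$ and $\gamma$. Thus every run with $\mu_1$ is off, and $f(\alpha,\beta,\gamma)=h(*,\alpha,\mu_1)$ identically. In particular $Z\perp(\beta,\mu)$.

Let $W$ be the set of $(\beta,\mu)$ for which $k(\bar j,\beta,\mu)\neq*$ for some $j$. With such $(\beta,\mu)$, a run with $Z=\bar j$ cannot be off. It is on and has $X_p=\overline{1-j}$, so the reply to that symbol is not $*$ either. Hence on $W$ every run with $Z=\bar0$ is on, and $P(W)\leq\epsilon$. Wins occur only on $W$, and for at most two values of $Z$ given $(\beta,\mu)$. The sum in~\eqref{eq:rare} would then be at most $2\epsilon$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mark}]
We have $m\neq n$, since $n\rhd b$ and $b\not\to n$ exclude both (M1) and (M2). Delete all other nodes. The only possible parent of $a$ is $m$, and the only possible parent of $b$ is $n$. Let $\alpha$ be the sources common to $a$ and $b$. Neither $m$ nor $n$ sees any of them.

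\emph{Case 1: $a\to n\to b$.} Then $n\not\sib a$. If $b\to m$, apply Lemma~\ref{lem:path}(a) to $a\to n\to b\to m$. Otherwise $m\not\sim b$, so $b\Rightarrow a$ and Lemma~\ref{lem:small}(a) applies. The case $b\to m\to a$ is symmetric.

From now on neither of these paths is present. Thus $n\to b$ implies $n\not\sim a$, and $m\to a$ implies $m\not\sim b$. By symmetry we assume $m\not\to n$, so that $n$ is a root unless $a\to n$.

\emph{Case 2: $b\sib m$.} Then (M2) holds, so $b\to m$ and $a$ is a root. Node $a$ outputs $Z\in\{0,1,2\}$, taken from a common source with $b$. Node $n$ shares a bit $M$ with $b$, where $P(M=1)=1/20$. If $M=1$ then $b$ outputs the symbol $\bar Z$, and otherwise $b$ and $m$ play the game. Since $\frac{19}{20}\cdot\frac{17}{8}>2$, it suffices to show that classically $Z$ is a function of $\alpha$. (Node $m$ may see $M$, but $X_b$ determines $M$.)

Let $\beta$ be the other sources of $a$, and $\mu$ all the remaining sources. Then
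\[
Z=f(\alpha,\beta),\quad X_b=g(\alpha,\mu),\quad M=k(Z,\beta,\mu).
\]
Given $z$, choose $(\alpha_z,\mu_z)$ with $g(\alpha_z,\mu_z)=\bar z$. For every $\beta$ we then have $f(\alpha_z,\beta)=z$ and $k(z,\beta,\mu_z)=1$. Whenever $f(\alpha,\beta)=z$, the run $(\alpha,\beta,\mu_z)$ therefore has $M=1$, so $g(\alpha,\mu_z)=\bar z$. This forces $f(\alpha,\beta')=z$ for all $\beta'$, as required.

Under the extra hypotheses of the lemma, $b\to m$ and $m\not\to a$. We are then either in Case~2 or applying Lemma~\ref{lem:path}(a) with $v=a$ and $p\sib q$, so $a$ can be taken classical.

\emph{Case 3: $b\not\sib m$.} Suppose that $n\to b$ and that $n$ is a sibling of both $b$ and $m$. If $b\not\sim m$ then $b\Rightarrow n$ and Lemma~\ref{lem:small}(a) applies. Otherwise $b\to m$, and fusing at the root $n$ leads to Case~2. We may therefore exclude this situation.

Node $m$ shares $S\in\{0,1,*\}$ with $a$, with probabilities $\frac16,\frac16,\frac23$, and $n$ shares a uniform bit $T$ with $b$. Nodes $a$ and $b$ run the CHSH test and output $(S,A)$ and $(T,B)$, with $A=0$ if $S=*$. We derive~\eqref{eq:local} for any classical model.

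First, $\lambda_m\perp\alpha\,|\,X_b$. Unless $n\to b$ and $n\sib m$, this holds because $(\alpha,X_b)$ depends only on sources that $m$ does not see. If $n\to b$ and $n\sib m$, then $n\not\sib b$, so $\lambda_b\perp(T,\lambda_m)$. The claim follows because $X_b$ contains $T$ and is a function of $(T,\lambda_b)$. Now $S$ is a function of $(X_b,\lambda_m)$, and $S\perp X_b$ in our distribution. Hence
\begin{equation}\label{eq:free}
S\perp(\alpha,X_b).
\end{equation}

Suppose that $m\to a$, $n\rhd m$ and $n\not\sim a$. By Lemma~\ref{lem:small}(a) we may assume $m\not\sib a$. Then $a$ has no children, and $X_a$ is a function of $S$, $\alpha$ and sources that only $a$ sees. Also $T\perp\alpha$, as $n$ is a root. With~\eqref{eq:free} this gives~\eqref{eq:local}.

In every other situation, $m\to a$ implies that $m$ is a root (since $n\to m\to a$ would give $n\not\sim a$), and $m\to a$ together with $n\to b$ implies $m\not\sib n$. The sources on which $X_a$ and $X_b$ depend then overlap only in $\alpha$. So $X_a=f(\alpha,\beta)$ and $X_b=g(\alpha,\mu)$ for some partition $\beta,\mu$ of the other sources. By~\eqref{eq:free}, $P(S=*|\alpha)=\frac23$ for every $\alpha$. Any two values of $\alpha$ therefore give $X_a=(*,0)$ for a common $\beta$. Since $T=X_n$ is a function of $(X_a,\beta,\mu)$, the component $T$ of $g(\alpha,\mu)$ does not depend on $\alpha$. Again~\eqref{eq:local} holds.
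\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:markov}]
By Lemmas~\ref{lem:ops} and~\ref{lem:small}(a), $G$ and every structure obtained from it by our operations satisfy
\begin{equation}\label{eq:anc}
s\Rightarrow u\quad\text{implies that $u$ is not an ancestor of $s$.}
\end{equation}

We first show that no cycle is made of steps $\to$ and $\Rightarrow$. A shortest such cycle has a step $w\Rightarrow u$ that is not an arrow, so $w\sib u$. Let $x$ be a witness. Call $s$ \emph{tied} if it is $w$ or an ancestor of $w$, and satisfies $s\sib u$ and $s\not\to u$. A tied node also has $u\not\to s$, by~\eqref{eq:anc}.

If $s$ is tied, some node marks $u$ against $s$ through (M1). If $s=w$, take $x$. If $s\sib w$, again take $x$, since $x\rhd s$ would give $w\Rightarrow s$, contrary to~\eqref{eq:anc}. Otherwise take $w$. By Lemma~\ref{lem:mark} nothing marks $s$ against $u$. Thus every $y\neq u$ with $y\rhd s$ and $s\not\to y$ satisfies $y\rhd u$.

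Let $s$ be a tied node of the cycle and $r$ its predecessor. If $r\Rightarrow s$ with witness $y$, then each of $r$ and $y$ either equals $u$ or is related to $u$ by $\rhd$. As they are not adjacent, neither equals $u$, so $r\Rightarrow u$ and the cycle can be shortened. Hence $r\to s$. Then $r\neq u$ by~\eqref{eq:anc}, so $r\rhd u$, and $r\not\to u$ by minimality. So $r$ is tied. Going backwards from $w$ we find that $u$ is tied, which is impossible.

There is therefore a node $w$ with no children and no relation $w\Rightarrow u$. We claim that $w$ can be placed last. The lemma then follows by deleting $w$ and using induction. If the claim fails, take a shortest chain
\[
x\rhd u_\ell\sib\cdots\sib u_1\sib w\quad\text{with $x\neq w$ and $x\not\sim w$.}
\]
The choice of $w$ gives $\ell\geq2$. By minimality, only consecutive nodes of the chain can be siblings, $x\not\rhd u_i$ for $i<\ell$, and each $u_i$ is adjacent to $w$. In particular $u_i\to w$ for $i\geq2$. Delete all other nodes.

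Some $u_i$ is a root. Otherwise $x$ is the only root and $u_\ell$ is its only child, so $u_\ell$ is an ancestor of $u_{\ell-1}$. But then $x\not\sim u_{\ell-1}$, so $u_{\ell-1}\Rightarrow u_\ell$, contrary to~\eqref{eq:anc}. Fusing at a root $u_i$ and then deleting it makes its two neighbours in the chain siblings and preserves the properties above. We repeat this until $\ell=2$.

If $u_1$ is now a root, removing it in the same way gives $w\Rightarrow u_2\to w$. Otherwise $u_2$ is a root and $u_2\to u_1$. By~\eqref{eq:anc} we have $u_1\sim x$, which means $u_1\to x$, and removing $u_2$ gives $x\Rightarrow u_1\to x$. Both outcomes contradict~\eqref{eq:anc}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sampling}]
Try to build a sampling order from the front. If this fails, we reach a nonempty set $R$ of unplaced nodes in which every $u$ is blocked: either $s\Rightarrow u$ for some $s\in R$, or $u$ and its neighbours in $R$ other than its children are not confounded. We derive a contradiction.

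Fix a Markov order $<$, which exists by Lemma~\ref{lem:markov}. Let $v$ be the earliest node of $R$, let $N$ be its set of siblings in $R$, and put $K=N\cup\{v\}$. By (S2) no $s\in R$ has $s\Rightarrow v$, so the nodes of $K$ are pairwise adjacent. A \emph{flag} of $u\in N$ is a node $y\neq v$ with $y\rhd u$, $u\not\to y$ and $y\not\rhd v$. Flags lie outside $K$. Write $\ch(u)$ for the children of $u$. We use two facts.

\emph{Fact A. If $u=v$, or if $u\in N$ has no flag, then $K\setminus\ch(u)$ is not confounded.} For $v$ this says that $v$ is blocked. If $u$ has no flag, then every neighbour $y\neq v$ of $u$ that is not its child has $y\rhd v$, and so lies in $K$ if it lies in $R$. Moreover $s\Rightarrow u$ would imply $s\Rightarrow v$, by~\eqref{eq:anc}. So $u$ can only be blocked in the stated way.

Call $p<q$ in $N\setminus\ch(v)$ a \emph{split pair} if $\{v,p,q\}$ is not confounded.

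\emph{Fact B. For a split pair, $p\to q$ and nothing marks $p$ against $v$. In particular $p$ has no flag. Furthermore, no flag of any node has a directed path to $p$ through $N$.} The arrow follows from Lemma~\ref{lem:small}(b). Then $q$ marks $v$ against $p$ through (M2), and we apply Lemma~\ref{lem:mark}. A flag with such a path would mark $p$ against $v$ after being relayed along the path.

\emph{Suppose (ii) holds.} By Fact~A, the district of $v$ has two latent parents, $v$ sees both, and there is a split pair $p,q$, each of which sees only one. Let $N_1$ be the nodes of $N$ with only one latent parent. Let $s$ be the earliest node with a directed path to $p$ inside $N_1$, allowing $s=p$. A flag of $s$ is not a sibling of $v$, hence not of $s$. It would thus be a parent of $s$, which Fact~B forbids. By Fact~A, some $t\in K\setminus\ch(s)$ does not see the latent parent of $s$. Then $t\in N_1$ and $t\not\sib s$, so $t\to s$, contrary to the choice of $s$.

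\emph{Suppose (iii) holds.} Then $v$ has no child in $N$, and every arrow in $N$ joins a split pair. By Lemma~\ref{lem:small}(b), every subset of $K$ that is not confounded contains an arrow, so $N$ contains one. Among the nodes of $N$ with no parent in $N$, let $r$ have the most children in $N$. It has at least one, so it has no flag. By Fact~A there is an arrow $p\to q$ in $N\setminus\ch(r)$, and we take $p$ as early as possible. Both $p$ and $q$ are siblings of $r$, and $q$ marks $r$ against $p$.

Some child $t\in N$ of $r$ is not a child of $p$. Indeed, if $p$ has a parent in $N$, that parent is a child of $r$ by the choice of $p$. If it has none, the claim follows from the choice of $r$, because $q$ is a child of $p$ but not of $r$. This $t$ marks $p$ against $r$, contradicting Lemma~\ref{lem:mark}.

\emph{Suppose (i) holds and there is a split pair.} We have $|N|\leq3$. Choose a split pair with $p$ earliest. Facts~A and~B give $N=\{p,q,s\}$, where $p\not\to s$ and $\{v,p,s\}$ is not confounded. We have $v\to s$, since otherwise $s,p$ would be an earlier split pair. We have $s\to p$, since otherwise $s$ would mark $p$ against $v$ through (M2).

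Suppose $s$ has a flag $y$. By Fact~B, $y\sib s$. The chain $y\sib s\sib v\sib p$ has $v,s<p$, so the Markov order gives $y\sim p$. Likewise $y\sim q$. By (i) we then have $y\not\sim v$. Hence $y\Rightarrow s$ and $y<s<p$, which makes $y$ a flag of $p$, a contradiction. So $s$ has no flag. By Fact~A, $s\not\to q$ and $\{v,s,q\}$ is not confounded. As $s\sim q$ we get $s\sib q$, and Lemma~\ref{lem:path}(b) gives a gap.

\emph{Suppose (i) holds and there is no split pair.} By Fact~A, $N$ consists of three nodes $r<p<q$, none of them a child of $v$. Every triple in $K$ containing $v$ is confounded, but $K$ is not. By Fact~A again, a node with a child in $N$ has a flag. By Lemma~\ref{lem:small}(b), $N$ contains an arrow.

Assume first that $r$ has a flag $x$. By (S2), $x$ is adjacent to $p$ and $q$, so $x\not\sim v$ by (i). Then $x\Rightarrow r$, so $x<r$, $x\rhd p$ and $x\rhd q$. Keep only $K\cup\{x\}$, in which $x$ and $v$ are roots, and rename $N=\{u,w,t\}$ with $u\to w$. Node $v$ outputs $Z$, taken from a common source of $v$, $u$ and $t$. Node $x$ shares an independent random instruction with each of $u$, $w$ and $t$. Each may be told to output $*$. In addition, $u$ and $t$ may be told to output $Z$, and $u$ and $w$ may be told to play the game.

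In a classical model the instructions depend only on sources that $v$ does not see. Fix these so that $u$ outputs $Z$ and the other two output $*$. This shows that $Z$ is a function of the sources common to $v$ and $u$. The same holds for $t$, so $Z$ is a function of the sources common to $v$, $u$ and $t$. Neither $w$ nor $x$ sees any of these. Hence~\eqref{eq:bonet} applies, and is violated, when $u$ and $w$ play and $t$ outputs $*$.

Finally assume that $r$ has no flag. Then the only arrow in $N$ is $p\to q$, and $p$ has a flag $y$, for which $y\not\to r$. By (S2), $y\sim q$. By (i), $y$ is not adjacent to both $v$ and $r$, so $y\Rightarrow p$ and $y<p<q$. Keep only $K\cup\{y\}$, in which $v$ and $r$ are roots. Form a new structure by merging them into a node $v'$ that sees only their common sources, and is a parent of $y$ if either of them was.

In this structure $q$ marks $v'$ against $p$, and $y$ marks $p$ against $v'$, with $p\sib q$ and $q\not\to y$. Lemma~\ref{lem:mark} gives a non-classical distribution generated with $v'$ classical, so $v$ and $r$ can both produce the output of $v'$. In a classical model this common output would be a function of their common sources, which would give a classical model in the merged structure. So $G$ has a gap, and this contradiction completes the proof.
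\end{proof}

\section{Further causal structures}\label{sec:other}
Only Lemma~\ref{lem:sampling} uses conditions (i)--(iii), so the other lemmas apply to any causal structure. For example, in $G_1$, with the labels of~\cite{KPC}, $E$ marks $F$ against $D$ and $C$ marks $D$ against $F$. Its gap is thus an instance of Lemma~\ref{lem:mark}.

Evans~\cite{Evans23} showed that observed conditional independences that match no DAG without latent nodes are always accompanied by inequality constraints. Lemma~\ref{lem:markov} implies that they are always accompanied by a quantum violation.
\begin{theorem}\label{thm:general}
Let $G$ be any causal structure without a classical-quantum gap. Then the d-separations among its observed nodes are exactly those of a DAG without latent nodes that has the same adjacent pairs.
\end{theorem}
\begin{proof}
Take a Markov order and let $H$ be as in the proof of Lemma~\ref{lem:suff}. There we saw that in $G$ each node is d-separated from its other predecessors by its $H$-parents. These relations generate all d-separations of $H$ under the semi-graphoid axioms, which d-separation in $G$ obeys~\cite{VP88}. So every d-separation of $H$ holds in $G$.

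For the converse, recall that two sets fail to be d-separated by $W$ exactly when they are joined by an open walk, meaning one whose colliders are in $W$ and whose other nodes are not. Take a shortest such walk in $H$. Replace each step that is not an arrow of $G$ by a passage through a common latent parent. The result is open in $G$ unless some non-collider $s$ becomes a collider. In that case let $r$ and $t$ be the nodes next to $s$ on the walk, with $r\leq t$. Then $r\rhd s\sib t$ and $s<t$.

If $r=t$ we can cut out the visit to $s$. Otherwise the Markov order gives $r\to t$ in $H$, and this shortens the open walk unless $r\in W$. If $r\in W$, it is a collider, and the node $r'$ on its other side satisfies $r'<r$ and $r'\rhd r\sib s\sib t$. Then $r'\to t$ in $H$ shortens the walk. Each possibility contradicts minimality.
\end{proof}
In particular there is a gap whenever two non-adjacent observed nodes cannot be d-separated by any set of observed nodes.

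The results also cover latent nodes with parents, with quantum compatibility defined as in~\cite{HLP}. Given such a $G$, draw an edge from a node, observed or latent, to an observed node whenever a directed path with latent interior joins them, and then remove all edges into latent nodes. The resulting $G'$ has the same nodes, the same classical correlations and the same observed d-separations~\cite{Evans16}. Since latent nodes can pass systems on, $\cQ(G')\subseteq\cQ(G)\subseteq\cI(G)$. Hence if Theorem~\ref{thm:main} applies to $G'$, then $G$ has a gap exactly when $G'$ does. The seven-node statement therefore holds for these structures too, with the orders taken in $G'$.

\section{Conclusion}
We have shown that every constraint beyond conditional independence is accompanied by a classical-quantum gap in all causal structures with at most seven nodes, and in three families of unbounded size. In particular, none of these structures supports post-quantum correlations without also supporting non-classical quantum ones, which extends the six-node observation of~\cite{KPC}.

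In these families the existence of a gap can be decided in polynomial time. A Markov order can be built greedily from the back and a sampling order greedily from the front, because in both cases a node that is allowed to be placed next remains so when other nodes are placed first.

We have not settled the question for all causal structures. A structure with $\cC(G)=\cQ(G)\neq\cI(G)$ would need five pairwise adjacent observed nodes, a district with at least three latent parents, and an arrow between siblings. By Theorem~\ref{thm:general} it would also have the conditional independences of a DAG without latent nodes. The smallest cases left undecided here have five observed nodes and three latent ones.

\begin{thebibliography}{99}
\bibitem{HLP} J. Henson, R. Lal and M. F. Pusey, Theory-independent limits on correlations from generalized Bayesian networks, New J. Phys. \textbf{16}, 113043 (2014).
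\bibitem{Lauand} P. Lauand, D. Poderini, R. Rabelo and R. Chaves, A minimal example of quantum non-classicality without freedom of choice, arXiv:2404.12790.
\bibitem{Bell} J. S. Bell, On the Einstein Podolsky Rosen paradox, Physics \textbf{1}, 195 (1964).
\bibitem{Fritz} T. Fritz, Beyond Bell's theorem: correlation scenarios, New J. Phys. \textbf{14}, 103001 (2012).
\bibitem{Chaves} R. Chaves et al., Quantum violation of an instrumental test, Nat. Phys. \textbf{14}, 291 (2018).
\bibitem{VanHimbeeck} T. Van Himbeeck et al., Quantum violations in the instrumental scenario and their relations to the Bell scenario, Quantum \textbf{3}, 186 (2019).
\bibitem{Fox} M. Fox, T. C. Fraser, S. Gonzalez-Garcia, M. M. Ansanelli, R. W. Spekkens, M. Srivastava and E. Wolfe, Quantum-classical gaps in causal structures: leveraging known cases to find new ones, in preparation, as reported in~\cite{KPC}.
\bibitem{KPC} S. Khanna, M. Pusey and R. Colbeck, Closing the problem of which causal structures of up to six total nodes have a classical-quantum gap, arXiv:2512.04058.
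\bibitem{KAPW} S. Khanna, M. M. Ansanelli, M. F. Pusey and E. Wolfe, Classifying causal structures: ascertaining when classical correlations are constrained by inequalities, arXiv:2308.02380.
\bibitem{AWS} M. M. Ansanelli, E. Wolfe and R. W. Spekkens, The observational partial order of causal structures with latent variables, arXiv:2502.07891.
\bibitem{Evans23} R. J. Evans, Latent-free equivalent mDAGs, arXiv:2209.06534.
\bibitem{RGW} D. Rosset, N. Gisin and E. Wolfe, Universal bound on the cardinality of local hidden variables in networks, Quantum Inf. Comput. \textbf{18}, 910 (2018).
\bibitem{Fraser} T. C. Fraser, A combinatorial solution to causal compatibility, J. Causal Inference \textbf{8}, 22 (2020).
\bibitem{CHSH} J. F. Clauser, M. A. Horne, A. Shimony and R. A. Holt, Proposed experiment to test local hidden-variable theories, Phys. Rev. Lett. \textbf{23}, 880 (1969).
\bibitem{Bonet} B. Bonet, Instrumentality tests revisited, in \emph{Proc. 17th Conference on Uncertainty in Artificial Intelligence} (2001).
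\bibitem{HJW} L. P. Hughston, R. Jozsa and W. K. Wootters, A complete classification of quantum ensembles having a given density matrix, Phys. Lett. A \textbf{183}, 14 (1993).
\bibitem{swap} M. \.Zukowski, A. Zeilinger, M. A. Horne and A. K. Ekert, ``Event-ready-detectors'' Bell experiment via entanglement swapping, Phys. Rev. Lett. \textbf{71}, 4287 (1993).
\bibitem{VP90} T. Verma and J. Pearl, Equivalence and synthesis of causal models, in \emph{Proc. 6th Conference on Uncertainty in Artificial Intelligence} (1990).
\bibitem{Renou} M.-O. Renou et al., Genuine quantum nonlocality in the triangle network, Phys. Rev. Lett. \textbf{123}, 140401 (2019).
\bibitem{VP88} T. Verma and J. Pearl, Causal networks: semantics and expressiveness, in \emph{Proc. 4th Workshop on Uncertainty in Artificial Intelligence} (1988).
\bibitem{Evans16} R. J. Evans, Graphs for margins of Bayesian networks, Scand. J. Stat. \textbf{43}, 625 (2016).
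\end{thebibliography}
\end{document}
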